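# Exact limits for Monte Carlo estimates of the spectrum of data augmentation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a Markov operator govern how fast the chain mixes. For data augmentation chains, whose transition densities are usually intractable, Chakraborty and Khare (2019) estimate the whole spectrum by that of a random matrix built from $m$ iterations and $N$ latent draws per iteration. They prove consistency for trace class operators under a variance condition, and strong consistency when $\sum_m 1/N(m)<\infty$. We find the limiting spectrum of this matrix in closed form for every $N$. For every trace class chain, the convergence is almost sure and uniform in $N$. Hence the variance condition is unnecessary, and $N\to\infty$ is necessary and sufficient for strong consistency. We extend weak consistency to all Hilbert–Schmidt operators under an explicit growth condition on $N$. Inverting the limit formula gives a corrected estimator, which recovers the spectral gap even with $N=1$. Under an eigenfunction moment condition, it is asymptotically normal however slowly $N$ grows.

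*MSC:* Primary 60J22; secondary 60B20, 65C05.

*Keywords:* MCMC convergence, data augmentation, eigenvalues of Markov operators, random matrices, bias correction.

## 1. Introduction

Markov chain Monte Carlo approximates expectations under an intractable distribution $\Pi$ by averages along a Markov chain. For a reversible chain, the quality of these averages is determined by a self-adjoint operator $K$ on $L^2(\Pi)$. Suppose $K$ is positive and compact, with eigenvalues $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$. The spectral gap $1-\lambda_1$ then gives the geometric rate of convergence. The remaining eigenvalues determine average chi-square distances to stationarity and allow finer comparisons between samplers. The operator is *trace class* if $\sum\lambda_k<\infty$, and *Hilbert–Schmidt* if $\sum\lambda_k^2<\infty$.

Several methods estimate these eigenvalues by simulation. Qin, Hobert and Khare (2019) bracket $\lambda_1$ using power sums. Rayleigh–Ritz methods use a chosen basis of trial functions (Noé and Nüske, 2013; Webber et al., 2021). The random matrix method of Koltchinskii and Giné (2000) needs no basis and targets the entire spectrum. It was extended to Markov samples by Adamczak and Bednorz (2015) and Duchemin, De Castro and Lacour (2022). For independent samples, its eigenvalue fluctuations are studied by Koltchinskii and Giné (2000), Chatterjee and Huang (2024) and Aalipur (2026). This method requires exact evaluation of the kernel of the operator.

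Exact evaluation is rarely possible for a data augmentation (DA) chain. The Monte Carlo random matrix approximation (MCRMA) of Chakraborty and Khare (2019) therefore replaces each kernel value by an average over $N$ latent draws. Their consistency theorem is the closest earlier result and, to our knowledge, still the best guarantee for this estimator. It assumes the trace class property and a variance condition, and it gives no information on the size of the error. The variance condition is restrictive: we show that it fails for the normal-normal chain that serves as their first example.

This paper determines the behavior of MCRMA for all $N$. For a trace class chain, as the number $m$ of iterations grows, each eigenvalue $\lambda\in(0,1)$ of $K$ gives rise to the family of limiting eigenvalues
$$
\frac{\sqrt{\lambda(1-\lambda)/N}}{\arctan\sqrt{(1-\lambda)/(N\lambda)}+n\pi},\qquad n\in\mathbb Z .
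$$
The convergence is almost sure and uniform in $N$. This formula and its proof lead to the following results.

1. For trace class chains, MCRMA is strongly consistent exactly when $N\to\infty$. No variance condition is needed.
2. For all other Hilbert–Schmidt chains, MCRMA is consistent when $N$ grows fast enough, and it diverges for some slower choices.
3. The eigenvalue $\lambda_k$ is estimated with an asymptotic bias of about $(1-\lambda_k)/(3N)$, which can be removed exactly. Under a moment condition, the corrected estimator obeys a central limit theorem for every $N\to\infty$. The uncorrected one needs $N/\sqrt m\to\infty$.
4. Singular values of an unsymmetrized matrix recover the entire spectrum of a trace class chain with $N=1$, in the stronger $\ell_1$ metric.

The proofs use the finite rank approximation scheme of Koltchinskii and Giné (2000), and the regeneration approach to U-statistics used by Adamczak and Bednorz (2015). They also use a standard device for asymmetric U-statistics, the addition of a time coordinate (see Janson, 1997, Chapter 11).

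Section 2 reviews MCRMA. Section 3 states the results, Section 4 applies them to three samplers, and Section 5 concludes. Proofs of the theorems are in the Appendix.

## 2. The MCRMA method of Chakraborty and Khare (2019)

Let $f(x,z)$ be a probability density on a product of two $\sigma$-finite, countably generated measure spaces. Denote its marginal densities, taken to be positive, by $f_X$ and $f_Z$, and the marginal laws by $\Pi$ and $\Pi^*$. The DA chain $(X_j)_{j\ge0}$ moves from $x$ by drawing $z\sim f_{Z|X}(\cdot\mid x)$ and then $x'\sim f_{X|Z}(\cdot\mid z)$.

Throughout, **the chain is Harris ergodic and $X_0$ has a density**. The second requirement holds from any starting point once one iteration is discarded.

Put
$$
r(x,z)=\frac{f_{X|Z}(x\mid z)}{f_X(x)},\qquad (Pg)(x)=\int r(x,z)g(z)\,\Pi^*(dz).
$$
The Markov operator is $K=PP^*$ (Liu, Wong and Kong, 1994). Its kernel with respect to $\Pi$ is
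$$
h(x,x')=\int r(x,z)\,r(x',z)\,\Pi^*(dz).
$$
Its trace, finite or not, is $\iint r^2\,d\Pi\,d\Pi^*$. When $K$ is compact, $\phi_0=1,\phi_1,\dots$ denote orthonormal eigenfunctions for $\lambda_0,\lambda_1,\dots$, and ergodicity gives $\lambda_1<1$.

> **Algorithm 2.1 (MCRMA).**
>
> *Step 0.* Generate $X_0,\dots,X_{m-1}$.
>
> *Step 1.* Given the chain, draw independent $Z^{(i)}_l\sim f_{Z|X}(\cdot\mid X_i)$ for $0\le i<m$ and $1\le l\le N$.
>
> *Step 2.* Form the symmetric matrix $\hat H_m^{(N)}$ with zero diagonal and entries
> $$\big(\hat H_m^{(N)}\big)_{ij}=\frac1{mN}\sum_{l=1}^N r\big(X_j,Z_l^{(i)}\big),\qquad i<j.$$
>
> *Step 3.* Return its eigenvalues $\hat\lambda_0\ge\dots\ge\hat\lambda_{m-1}$.

Unless stated otherwise, draws already made are kept as $m$ and $N$ increase, so the $Z^{(i)}_l$ form one infinite array. For a given pair $(m,N)$ this convention has no effect on the law of the matrix. We write $H_m$ for the exact matrix, with off-diagonal entries $h(X_i,X_j)/m$ and zero diagonal.

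For a self-adjoint Hilbert–Schmidt operator or a symmetric matrix $A$, let $\lambda(A)$ list its eigenvalues with multiplicity, padded with infinitely many zeros. Such lists are compared through
$$
\delta_2(a,b)=\inf_{\sigma}\Big(\sum_k (a_k-b_{\sigma(k)})^2\Big)^{1/2},
$$
where $\sigma$ ranges over permutations. The Hoffman–Wielandt inequality (see Adamczak and Bednorz, 2015, Theorem 3.2) states that
$$
\delta_2(\lambda(A),\lambda(B))\le\|A-B\|_{\rm HS}. \tag{2.1}
$$
For a sequence $N=N(m)$, the estimation error is
$$
D_m=\delta_2\big(\lambda(\hat H_m^{(N(m))}),\lambda(K)\big).
$$

**Theorem 2.1 (Chakraborty and Khare, 2019).** *Suppose that $K$ is trace class and that the variance condition*
$$
\sup_{i<j}\ \mathrm E\, r\big(X_j,Z_1^{(i)}\big)^2<\infty \tag{2.2}
$$
*holds. Then $D_m\to0$ in probability if $N(m)\to\infty$, and almost surely if $\sum_m1/N(m)<\infty$. On a finite state space, $N(m)\to\infty$ suffices for almost sure convergence.*

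## 3. The Limiting Spectrum of MCRMA and Its Consequences

### 3.1 The exact limit and conditions for consistency

For $0<\lambda<1$, define
$$
\kappa_N(\lambda)=\sqrt{\frac{\lambda(1-\lambda)}N},\qquad \theta_N(\lambda)=\arctan\frac{\kappa_N(\lambda)}\lambda\in(0,\pi/2).
$$
Let $\Lambda_N$ be the list consisting of $1$, infinitely many zeros, and the numbers
$$
\frac{\kappa_N(\lambda_k)}{\theta_N(\lambda_k)+n\pi},\qquad k\ge1,\quad \lambda_k>0,\quad n\in\mathbb Z. \tag{3.1}
$$

**Theorem 3.1.** *Let $K$ be trace class. Then, almost surely,*
$$
\lim_{m\to\infty}\ \sup_{N\ge1}\ \delta_2\big(\lambda(\hat H_m^{(N)}),\Lambda_N\big)=0. \tag{3.2}
$$
*Moreover, with $v=\sum_k\lambda_k(1-\lambda_k)$,*
$$
\frac v{6N}\le\delta_2\big(\Lambda_N,\lambda(K)\big)^2\le\frac vN. \tag{3.3}
$$

The Monte Carlo noise survives in the limit because the entries to the right of the diagonal in each row share the same latent draws. The triangular pattern brings in a Volterra operator, which produces the index $n$ in (3.1).

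To go beyond trace class operators, put
$$
V(t)=\iint r\min(r,t)\,d\Pi\,d\Pi^*.
$$

**Theorem 3.2.**

**(I)** *Let $K$ be trace class.*

- *(i) If $N(m)\to\infty$, then $D_m\to0$ almost surely.*
- *(ii) If $\lambda_1>0$ and $N(m)\not\to\infty$, then $D_m$ does not tend to zero in probability.*
- *(iii) If the latent variables are instead redrawn for each $m$, then $D_m\to0$ in probability when $N(m)\to\infty$, and almost surely when $\sum_m1/N(m)<\infty$.*

**(II)** *Let $K$ be Hilbert–Schmidt.*

- *(i) $D_m\to0$ in probability whenever*
$$
V\big(mN(m)\big)/N(m)\to0. \tag{3.4}
$$
- *(ii) If $K$ is not trace class, there is a sequence $N(m)\to\infty$ for which $D_m\to\infty$ in probability.*

**Remark 3.1.** Part (I) gives every conclusion of Theorem 2.1 without (2.2), whether or not draws are kept. The case $\lambda_1=0$ excluded in (I)(ii) is independent sampling.

**Remark 3.2.** Since $r$ is integrable, $V(t)=o(t)$, so some sequence always satisfies (3.4). For example, if $r\in L^q(\Pi\otimes\Pi^*)$ with $1<q\le2$, it suffices that $N/m^{(2-q)/(q-1)}\to\infty$. No finite matrix can approximate $\lambda(K)$ in $\delta_2$ unless $K$ is Hilbert–Schmidt. Thus MCRMA is consistent for *some* sequence $N(m)$ exactly when $K$ is Hilbert–Schmidt. It is consistent for *every* sequence $N(m)\to\infty$ exactly when $K$ is trace class.

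### 3.2 Bias correction and asymptotic normality

For each $k$, the largest number in (3.1) is $b_N(\lambda_k)$, where $b_N=\kappa_N/\theta_N$. Writing $\theta=\theta_N(\lambda)$, we have $\lambda=(1+N\tan^2\theta)^{-1}$ and
$$
b_N(\lambda)=\frac{\sin2\theta}{2\theta\,\{1+(N-1)\sin^2\theta\}}.
$$
Both expressions decrease from $1$ to $0$ on $(0,\pi/2)$, with negative derivative. Hence $b_N$ maps $(0,1)$ onto itself with positive derivative. We extend it by the identity outside $(0,1)$, and define the *corrected estimator*
$$
\tilde\lambda_k=b_N^{-1}(\hat\lambda_k).
$$
Expanding the arctangent gives, uniformly on compact subsets of $(0,1)$,
$$
b_N(\lambda)=\lambda+\frac{1-\lambda}{3N}+O(N^{-2}),\qquad b_N'(\lambda)=1+O(N^{-1}). \tag{3.5}
$$
For rates of convergence we use the following condition.

**(M)** The eigenvalue $\lambda_k$ is positive and simple, and $\phi_k\in L^s(\Pi)$ for some $s>4$.

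**Theorem 3.3.** *Let $K$ be trace class and let $k\ge1$.*

**(I)** *Let $N$ be fixed, and suppose that $k=1$ or $b_N(\lambda_k)\ge1/(2\pi\sqrt N)$. Then $\tilde\lambda_k\to\lambda_k$ almost surely. Under (M), $\tilde\lambda_k-\lambda_k=O_P(m^{-1/2})$.*

**(II)** *Let $N=N(m)\to\infty$ at any speed, and assume (M). Then*
$$
\hat\lambda_k=b_N(\lambda_k)+\frac{\lambda_k}m\sum_{i=0}^{m-1}\big\{\phi_k(X_i)^2-1\big\}+o_P(m^{-1/2}), \tag{3.6}
$$
*and*
$$
\sqrt m\,(\tilde\lambda_k-\lambda_k)\xrightarrow{d}\mathrm N(0,\lambda_k^2\sigma_k^2).
$$
*Here $\sigma_k^2=\operatorname{var}\phi_k(X_0)^2+2\sum_{j\ge1}\operatorname{cov}\{\phi_k(X_0)^2,\phi_k(X_j)^2\}$, computed at stationarity.*

**Remark 3.3.** The quantity $\sqrt N\,b_N(\lambda)$ increases with $N$, and $b_1(0.05)\approx0.162>1/(2\pi)$. So part (I) covers every eigenvalue $\lambda_k\ge0.05$, for every $N\ge1$.

**Remark 3.4.** If $\sqrt m/N\to c<\infty$, then (3.5) and (3.6) give
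$$
\sqrt m\,(\hat\lambda_k-\lambda_k)\xrightarrow{d}\mathrm N\big(c(1-\lambda_k)/3,\ \lambda_k^2\sigma_k^2\big).
$$
If $N\to\infty$ and $\sqrt m/N\to\infty$, the left side diverges. The uncorrected estimator therefore has a centered limit exactly when $N/\sqrt m\to\infty$. Building the matrix takes about $m^2N/2$ density evaluations, so the correction lowers this cost from more than $m^{5/2}$ to nearly $m^2$.

**Remark 3.5.** The moment requirement in (M) is automatic if $r\in L^q(\Pi\otimes\Pi^*)$ for some $q>2$. Indeed, Cauchy–Schwarz shows that $P$ maps $L^2$ into $L^q$. For $p\ge2$, Jensen's inequality gives $|Pg|^{p/2}\le P|g|^{p/2}$, so $P$ maps $L^p$ into $L^{pq/2}$. Iterating $\phi_k=PP^*\phi_k/\lambda_k$ shows that $\phi_k$ has all moments.

### 3.3 The entire spectrum from one draw per iteration

The extra eigenvalues in (3.1) come from symmetrization. To avoid them, evaluate each latent draw against both earlier and later states:
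$$
R_m=\frac1m\Big(\mathbf 1\{i\ne j\}\,r\big(X_j,Z_1^{(i)}\big)\Big)_{0\le i,j<m}.
$$
Let $s_0(R_m)\ge s_1(R_m)\ge\cdots$ be its singular values, padded with zeros. Matrices of this type, with independently sampled rows and columns, are studied by Chun, Chung and Lee (2025).

**Theorem 3.4.** *If $K$ is trace class, then $\sum_{k\ge0}|s_k(R_m)^2-\lambda_k|\to0$ almost surely.*

### 3.4 Targets with an unknown normalizing constant

If $f_X$ is known only up to a constant, so are the matrices above. Following Chakraborty and Khare (2019), one divides by the largest eigenvalue, or by the largest singular value in Theorem 3.4.

In each convergence statement this divisor tends to $1$ in the same sense. In Theorem 3.1 it does so uniformly in $N$, because $\max\Lambda_N=1$. In both settings of Theorem 3.3, the proof also gives $\hat\lambda_0=1+o_P(m^{-1/2})$. Hence all the convergence statements, including the central limit theorem, hold for the rescaled matrices.

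## 4. Illustrations

### 4.1 A chain that violates the variance condition: the normal-normal sampler

Let $Z\mid X=x\sim\mathrm N(x/2,1/8)$ and $X\mid Z=z\sim\mathrm N(z,1/4)$. Then $\Pi=\mathrm N(0,1/2)$, $\lambda_k=2^{-k}$, and the $\phi_k$ are Hermite polynomials (Diaconis, Khare and Saloff-Coste, 2008).

Section 4.1 of the arXiv version of Chakraborty and Khare (2019) states that (2.2) holds for this chain, but it does not. Here
$$
r(x,z)^2=2\exp(-2x^2+8xz-4z^2).
$$
At stationarity, $(X_{i+1},Z_1^{(i)})$ is centered Gaussian with variances $1/2$ and $1/4$ and covariance $1/8$. Its density is proportional to $\exp\{-(8x^2-8xz+16z^2)/7\}$. Therefore
$$
\mathrm E\,r\big(X_{i+1},Z_1^{(i)}\big)^2\ \propto\ \iint\exp\Big\{-\frac{22x^2-64xz+44z^2}7\Big\}\,dx\,dz=\infty,
$$
because the quadratic form in the numerator is negative at $(3,2)$.

For any other initial law, this expectation is $\mathrm E\,G(X_i)$ for a function $G\ge0$ with $\int G\,d\Pi=\infty$. It tends to infinity by convergence in total variation, so (2.2) again fails.

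Theorem 3.2(I) nevertheless gives strong consistency for every $N\to\infty$. With $N=1$, Theorem 3.1 gives $\hat\lambda_1\to2/\pi\approx0.637$, while $\tilde\lambda_1\to1/2$. Since $\phi_1^2-1=\sqrt2\,\phi_2$, we have $\sigma_1^2=2(1+\tfrac14)/(1-\tfrac14)=10/3$. Thus, whenever $N\to\infty$,
$$
\sqrt m\,(\tilde\lambda_1-\tfrac12)\xrightarrow{d}\mathrm N(0,5/6).
$$

### 4.2 A chain that is not trace class: the exponential slice sampler

Let $f(x,z)=e^{-z}\mathbf 1\{0<x<z\}$. The chain moves from $x$ to $U(x+E)$, where $U$ is uniform on $(0,1)$ and $E$ is an independent standard exponential variable. Thus $K$ preserves polynomials of degree $k$ and multiplies their leading coefficient by $1/(k+1)$. By self-adjointness, the Laguerre polynomials are its eigenfunctions, and $\lambda_k=1/(k+1)$. The operator is Hilbert–Schmidt but not trace class.

Here $r(x,z)=e^x\mathbf 1\{x<z\}/z$. For $t\ge e$,
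$$
V(t)\le\int_0^1\mathrm E\frac1{x+E}\,dx+\int_1^{\log t}\frac{dx}x+\int_{\log t}^\infty te^{-x}dx=\log\log t+O(1).
$$
By Theorem 3.2(II), MCRMA is consistent as soon as $N/\log\log m\to\infty$.

### 4.3 Logistic regression: the Pólya-Gamma sampler

Consider the sampler of Polson, Scott and Windle (2013) with a proper normal prior. Let $x\in\mathbb R^p$ be the regression coefficient and $z\in(0,\infty)^n$ the latent vector. The Appendix of Chakraborty and Khare (2019) shows that, for a constant $C$,
$$
r(x,z)^2\le C\Big(1+\sum_i z_i\Big)^pe^{C|x|},\qquad f_{Z|X}(z\mid x)\le e^{C|x|}\prod_i\tilde g(z_i),
$$
where $\tilde g$ is a density with all moments. The posterior density is bounded by a multiple of a Gaussian density, so $r\in L^q(\Pi\otimes\Pi^*)$ for every finite $q$. By Remark 3.5, Theorem 3.3(II) applies to every simple positive eigenvalue $\lambda_k$, $k\ge1$, for every data set.

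## 5. Discussion

For trace class chains, the limiting effect of Monte Carlo error on MCRMA depends only on $N$ and the spectrum of $K$. This is why it can be corrected without further knowledge of the model.

Several questions remain. We have not shown that (3.4) is necessary for operators that are not trace class. The central limit theorem does not cover multiple eigenvalues. Confidence intervals based on it would also require an estimator of $\sigma_k^2$.

## References

Aalipur, B. (2026). Distributional limits for eigenvalues of graphon kernel matrices. arXiv:2601.04584.

Adamczak, R. and Bednorz, W. (2015). Some remarks on MCMC estimation of spectra of integral operators. *Bernoulli* 21, 2073–2092.

Chakraborty, S. and Khare, K. (2019). Consistent estimation of the spectrum of trace class data augmentation algorithms. *Bernoulli* 25, 3832–3863. arXiv:1711.00572.

Chatterjee, A. and Huang, J. (2024). Fluctuation of the largest eigenvalue of a kernel matrix with application in graphon-based random graphs. arXiv:2401.01866.

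Chun, C., Chung, S. and Lee, D. D. (2025). Estimating the spectral moments of the kernel integral operator from finite sample matrices. *AISTATS*. arXiv:2410.17998.

Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* 23, 151–178.

Duchemin, Q., De Castro, Y. and Lacour, C. (2022). Three rates of convergence or separation via U-statistics in a dependent framework. *J. Mach. Learn. Res.* 23. arXiv:2106.12796.

Hoeffding, W. (1961). The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kato, T. (1949). On the upper and lower bounds of eigenvalues. *J. Phys. Soc. Japan* 4, 334–339.

Kendall, W. S. and Montana, G. (2002). Small sets and Markov transition densities. *Stochastic Process. Appl.* 99, 177–194.

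Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 113–167.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81, 27–40.

Noé, F. and Nüske, F. (2013). A variational approach to modeling slow processes in stochastic dynamical systems. *Multiscale Model. Simul.* 11, 635–655.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 309–318.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya–Gamma latent variables. *J. Amer. Statist. Assoc.* 108, 1339–1349.

Qin, Q., Hobert, J. P. and Khare, K. (2019). Estimating the spectral gap of a trace-class Markov operator. *Electron. J. Stat.* 13, 1790–1822.

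Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2, 13–25.

Webber, R. J., Thiede, E. H., Dow, D., Dinner, A. R. and Weare, J. (2021). Error bounds for dynamical spectral estimation. *SIAM J. Math. Data Sci.* 3, 225–252.

# Appendix

Since $X_0$ has a density, the law of the whole simulation is absolutely continuous with respect to its stationary version. It therefore suffices to prove almost sure limits and bounds in probability at stationarity, which we assume unless stated otherwise.

Put $W_i=(X_i,Z_1^{(i)},Z_2^{(i)},\dots)$. This is a stationary ergodic Markov chain. Denote its marginal law by $Q$ and a generic state by $w=(x,z_1,z_2,\dots)$. Unmarked norms of functions are $L^2$ norms, and $|\cdot|$ is the Euclidean norm. For $i<j$, the pair $(W_i,W_j)$ has density $h_{j-i}(x,x')$ with respect to $Q\otimes Q$, where $h_n$ is the kernel of $K^n$.

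For a kernel $g(w,w')$, let $M_m(g)$ be the symmetric matrix with zero diagonal and entries $g(W_i,W_j)/m$ for $i<j$. Then
$$
H_m=M_m(h),\qquad \hat H_m^{(N)}=M_m(a_N),\qquad a_N(w,w')=\frac1N\sum_{l=1}^Nr(x',z_l).
$$

## A. Two laws of large numbers

**Lemma A.1.** *Let $K$ be Hilbert–Schmidt. For every measurable real kernel $g$, almost surely $\|M_m(g)\|_{\rm HS}\to\|g\|\in[0,\infty]$.*

*Proof.* The case $\|g\|=\infty$ follows from the finite case applied to $\min(|g|,n)$. So assume $\|g\|<\infty$.

*Step 1: a one-step minorization.* This step parallels the two-step result of Kendall and Montana (2002). The functions $\min\{r(x,\cdot),1\}$ are nonzero elements of the separable space $L^2(\Pi^*)$. The nonzero elements are covered by countably many balls with center $u\neq0$ and radius $\|u\|/4$. Hence one such ball contains $\min\{r(x,\cdot),1\}$ for all $x$ in a set $C$ with $\Pi(C)>0$.

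Any two elements of this ball have inner product at least $7\|u\|^2/16$. Thus, for some $\varepsilon\in(0,1)$,
$$
\ell(x,x'):=h(x,x')-\varepsilon\mathbf 1_C(x)\mathbf 1_C(x')\ge0 .
$$
The operator $L$ with kernel $\ell$ is self-adjoint and Hilbert–Schmidt, and $-\varepsilon I\le L\le K\le I$. If $L\varphi=\varphi$, then $K\varphi=\varphi$ and $\langle\varphi,\mathbf 1_C\rangle=0$, so $\varphi=0$ by ergodicity. Compactness now gives $\|L\|_{\rm op}<1$.

*Step 2: tours.* Start the chain from $\Pi(\cdot\mid C)$ and split it as in Nummelin (1978). From $x$, with probability $\varepsilon\Pi(C)\mathbf 1_C(x)$, it starts a new tour from $\Pi(\cdot\mid C)$. The remaining transitions have kernel $\ell$. The tours of $(W_i)$ are independent and identically distributed.

Let $\tau$ be the length of the first tour. On $\{i<\tau\}$, the state $X_i$ has density $L^i\mathbf 1_C/\Pi(C)$ with respect to $\Pi$. Since $(I-L)1=\varepsilon\Pi(C)\mathbf 1_C$, these densities sum to the constant $c=1/\{\varepsilon\Pi(C)^2\}$. Hence
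$$
\mathrm E\sum_{i<\tau}\varphi(W_i)=c\int\varphi\,dQ\qquad(\varphi\ge0), \tag{A1}
$$
and in particular $\mathrm E\tau=c$. Writing $\ell_n$ for the kernel of $L^n$, we also have
$$
\mathrm E\sum_{i<j<\tau}|g(W_i,W_j)|=c\sum_{n\ge1}\iint|g|\,\ell_n\,dQ\,dQ\le c\,\|g\|\sum_{n\ge1}\|L^n\|_{\rm HS}<\infty. \tag{A2}
$$

*Step 3: an upper bound.* Let $n$ be the number of tours that meet $\{0,\dots,m-1\}$. Then $n/m\to1/c$ almost surely. We split $\sum_{i<j<m}g(W_i,W_j)^2$ according to whether $i$ and $j$ lie in the same tour.

Let $Y_a$ be the sum of $|g(W_i,W_j)|$ over pairs $i<j$ in tour $a$. By (A2), the $Y_a$ are independent copies of an integrable variable. Pairs within tours therefore contribute at most
$$
\sum_{a\le n}Y_a^2\le\max_{a\le n}Y_a\sum_{a\le n}Y_a=o(n^2)\quad\text{almost surely.}
$$

For two distinct tours, sum $g(w,w')^2+g(w',w)^2$ over states $w$ in one and $w'$ in the other. This defines a symmetric kernel on tours, with mean $2c^2\|g\|^2$ by (A1). A U-statistic of independent, identically distributed variables with an integrable kernel converges almost surely to its mean (Hoeffding, 1961). So pairs in distinct tours contribute at most $n^2c^2\|g\|^2+o(n^2)$. Together these bounds give
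$$
\limsup_m\|M_m(g)\|_{\rm HS}\le\sqrt2\,\|g\|\quad\text{almost surely.} \tag{A3}
$$

Deleting finitely many initial states preserves (A3). Thus the chain almost surely never visits the set of starting points from which (A3) fails with positive probability. By (A1), that set is $\Pi$-null. Hence (A3) also holds at stationarity.

*Step 4: the limit.* For bounded $u$ and $u'$, the ergodic theorem and summation by parts give
$$
\frac2{m^2}\sum_{j<m}u'(W_j)\sum_{i<j}u(W_i)\to\int u\,dQ\int u'\,dQ\quad\text{almost surely.}
$$
This proves the lemma when $g$, and hence $g^2$, is a finite sum of products of bounded functions. Such kernels are dense in $L^2(Q\otimes Q)$. Applying (A3) to the approximation error finishes the proof. ∎

For $g\in L^2(Q\otimes Q)$, let $T(g)$ be the self-adjoint operator on $L^2(dt\otimes Q)$, $t\in[0,1]$, with kernel
$$
g(w,w')\mathbf 1\{t<t'\}+g(w',w)\mathbf 1\{t>t'\}.
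$$
The map $T$ is linear and $\|T(g)\|_{\rm HS}=\|g\|$. Since $h$ is symmetric, $\lambda(T(h))=\lambda(K)$.

**Lemma A.2.** *Let $K$ be Hilbert–Schmidt and $g\in L^2(Q\otimes Q)$. Then $\delta_2\big(\lambda(M_m(g)),\lambda(T(g))\big)\to0$ almost surely.*

*Proof.* By Lemma A.1 and (2.1), it suffices to treat a finite sum $g(w,w')=\sum_{a,b}c_{ab}u_a(w)u_b(w')$, with the $u_a$ bounded and orthonormal.

Divide $[0,1)$ into $n$ equal intervals. Let $F$ be the kernel of $T(g)$, set to zero when $t$ and $t'$ lie in the same interval. Let $F_m$ be the matrix with entries $m^{-1}F(i/m,W_i;\,j/m,W_j)$. Identifying $F$ with its operator, both $\|T(g)-F\|_{\rm HS}$ and $\limsup_m\|M_m(g)-F_m\|_{\rm HS}$ are at most $\|g\|_\infty/\sqrt n$.

Let $e_\alpha$ enumerate the orthonormal functions $\sqrt n\,\mathbf 1_I(t)u_a(w)$, where $I$ runs over the intervals. Then $F=\sum\Gamma_{\alpha\beta}\,e_\alpha\otimes e_\beta$ for a finite symmetric matrix $\Gamma$, and
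$$
F_m=U\Gamma U^{\mathsf T},\qquad U_{i\alpha}=m^{-1/2}e_\alpha(i/m,W_i).
$$
By the ergodic theorem, $U^{\mathsf T}U$ tends almost surely to the identity. The nonzero eigenvalues of $F_m$ are those of $(U^{\mathsf T}U)^{1/2}\Gamma(U^{\mathsf T}U)^{1/2}$, which tends to $\Gamma$. Apply (2.1) and let $n\to\infty$. ∎

## B. Proofs for Section 3

### Proof of Theorem 3.1

*Step 1: decomposition of the kernel.* Since $K$ is trace class, $r$ has the singular value expansion
$$
r(x,z)=\sum_{k:\lambda_k>0}\sqrt{\lambda_k}\,\phi_k(x)\psi_k(z)\quad\text{in }L^2(\Pi\otimes\Pi^*),
$$
where the functions $\psi_k=P^*\phi_k/\sqrt{\lambda_k}$ are orthonormal. Under $Q\otimes Q$, each pair $(x',z_l)$ has law $\Pi\otimes\Pi^*$. Therefore
$$
a_N(w,w')=\sum_k\xi_k(w)\phi_k(x'),\qquad \xi_k(w)=\frac{\sqrt{\lambda_k}}N\sum_{l=1}^N\psi_k(z_l).
$$
Given $x$, the $z_l$ are independent and $\xi_k$ has mean $\lambda_k\phi_k(x)$. It follows that
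$$
\langle\xi_k-\lambda_k\phi_k,\ \xi_j-\lambda_j\phi_j\rangle
=\frac{\sqrt{\lambda_k\lambda_j}}N\big(\langle\psi_k,\psi_j\rangle-\langle P\psi_k,P\psi_j\rangle\big)
=\frac{\lambda_k(1-\lambda_k)}N\mathbf 1\{k=j\}.
$$
Thus $\xi_0=1$ and, for $k\ge1$,
$$
\xi_k=\lambda_k\phi_k+\kappa_N(\lambda_k)\chi_k,
$$
where the $\phi_k$ and $\chi_k$ together form an orthonormal system in $L^2(Q)$. In particular,
$$
\|a_N-h\|^2=v/N. \tag{A4}
$$

*Step 2: the spectrum of $T(a_N)$.* Let $A$ be the operator on $L^2(Q)$ with kernel $a_N$. Viewing elements of $L^2(dt\otimes Q)$ as $L^2(Q)$-valued functions of $t$, we have
$$
(T(a_N)F)(t)=\int_t^1AF(t')\,dt'+\int_0^tA^*F(t')\,dt' .
$$
On functions $\alpha(t)\phi_0$, this operator acts by $\alpha\mapsto\int_0^1\alpha$. That contributes the single nonzero eigenvalue $1$.

Fix $k\ge1$, and drop the indices on $\lambda,\kappa,\theta,\phi,\chi$. The operator sends $\alpha(t)\phi+\beta(t)\chi$ to
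$$
\Big(\lambda\int_0^1\alpha+\kappa\int_0^t\beta\Big)\phi+\Big(\kappa\int_t^1\alpha\Big)\chi .
$$
These invariant subspaces are mutually orthogonal, and the operator vanishes on the orthogonal complement of their sum. For $\mu\ne0$, the eigenvalue equation on the $k$th subspace is equivalent to
$$
\mu\alpha'=\kappa\beta,\qquad\mu\beta'=-\kappa\alpha,\qquad\beta(1)=0,\qquad\mu\alpha(0)=\lambda\int_0^1\alpha .
$$
With $\omega=\kappa/\mu$, the first three conditions give, up to a scalar,
$$
\alpha(t)=\cos\{\omega(1-t)\},\qquad\beta(t)=\sin\{\omega(1-t)\}. \tag{A5}
$$
The fourth becomes $\kappa\cos\omega=\lambda\sin\omega$, that is, $\omega\in\theta+\pi\mathbb Z$. Hence $\lambda(T(a_N))=\Lambda_N$. Lemma A.2 now gives almost sure convergence to $\Lambda_N$ for each fixed $N$.

*Step 3: proof of (3.3).* The upper bound follows from (A4) and (2.1), applied to $T(a_N)$ and $T(h)$. For the lower bound, $\lambda(K)$ has no negative entries. Any matching therefore costs at least the sum of squares of the negative entries of $\Lambda_N$, which is
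$$
\sum_{k}\sum_{n\ge1}\frac{\kappa_N(\lambda_k)^2}{\{n\pi-\theta_N(\lambda_k)\}^2}\ge\frac vN\sum_{n\ge1}\frac1{n^2\pi^2}=\frac v{6N}.
$$

*Step 4: uniformity in $N$.* Under $Q\otimes Q$, and given $(x,x')$, the variable $a_N-h$ is an average of $N$ independent, identically distributed, centered variables. It is thus a reverse martingale in $N$. By Doob's inequality and (A4), the kernel $g_n=\sup_{N\ge n}|a_N-h|$ satisfies $\|g_n\|\le2\sqrt{v/n}$.

For all $N\ge n$, (2.1) and (3.3) give
$$
\delta_2\big(\lambda(\hat H_m^{(N)}),\Lambda_N\big)\le\|M_m(g_n)\|_{\rm HS}+\delta_2\big(\lambda(H_m),\lambda(K)\big)+\sqrt{v/n}.
$$
By Lemmas A.1 and A.2, the right side has an almost sure limit of at most $3\sqrt{v/n}$. Step 2 handles the finitely many $N<n$. Letting $n\to\infty$ proves (3.2). □

### Proof of Theorem 3.2

*Part (I).* Statements (i) and (ii) follow from (3.2) and (3.3), since $v>0$ when $\lambda_1>0$. Redrawing the latent variables does not change the law of $D_m$, which gives the first half of (iii).

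For the second half, define $g\ge0$ by
$$
g(x,x')^2=\int r(x',z)^2\,r(x,z)\,\Pi^*(dz).
$$
Then $\|g\|^2=\operatorname{tr}K<\infty$, and
$$
\mathrm E\Big[\big\|\hat H_m^{(N(m))}-H_m\big\|_{\rm HS}^2\ \Big|\ (X_j)_{j\ge0}\Big]\le\frac{\|M_m(g)\|_{\rm HS}^2}{N(m)}.
$$
By Lemma A.1, the numerator is almost surely bounded in $m$. If $\sum1/N(m)<\infty$, the conditional expectations are summable, so $\|\hat H_m^{(N(m))}-H_m\|_{\rm HS}\to0$ almost surely. Now use (2.1) and Lemma A.2 with kernel $h$.

*Part (II)(i).* Put $t=mN$ and split $r=\min(r,t)+(r-t)_+$. This splits $a_N$ as $a'+a''$. Let $h'$ and $h''$ be the conditional means of these two parts given $(x,x')$, so that $h=h'+h''$. For $g=\min(|a_N-h|,m)$ we have
$$
g\le|a'-h'|+m\mathbf 1\{a''>0\}+h'' .
$$
The first term has squared norm at most $V(t)/N$. So does the second, because
$$
(Q\otimes Q)(a''>0)\le N\,(\Pi\otimes\Pi^*)(r>t)\le NV(t)/t^2 .
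$$
The third is dominated by $h\in L^2$ and decreases to zero almost everywhere as $t\to\infty$. Hence (3.4) implies $\|g\|\to0$.

Since $g\le m$ and $\|h_n-1\|\le\lambda_1^{n-1}\|h\|$, Cauchy–Schwarz gives, for $i<j$,
$$
\mathrm E\,g(W_i,W_j)^2\le\|g\|^2+m\,\|g\|\,\|h\|\,\lambda_1^{j-i-1}.
$$
Consequently,
$$
\mathrm E\min\big\{1,\|\hat H_m^{(N)}-H_m\|_{\rm HS}^2\big\}\le\mathrm E\|M_m(g)\|_{\rm HS}^2\le\|g\|^2+\frac{2\|g\|\,\|h\|}{1-\lambda_1}\to0 .
$$
Again (2.1) and Lemma A.2 finish the argument.

*Part (II)(ii).* If $\operatorname{tr}K=\infty$, then $\|a_n\|\ge\|r\|/n=\infty$ for each $n$. By Lemma A.1, there are integers $m_1<m_2<\cdots$ such that
$$
\Pr\big(\|\hat H_m^{(n)}\|_{\rm HS}\le n\big)\le1/n\qquad\text{for all }m\ge m_n .
$$
Take $N(m)=n$ for $m_n\le m<m_{n+1}$, and use $D_m\ge\|\hat H_m^{(N(m))}\|_{\rm HS}-\|K\|_{\rm HS}$. □

### Proof of Theorem 3.3

*Step 1: locating the eigenvalue.* The terms of (3.1) with $n\ne0$ are smaller than $1/(2\pi\sqrt N)$. Each is also smaller than the corresponding term with $n=0$. Since $b_N$ is increasing, under the hypothesis of (I) the $(k+1)$th largest entry of $\Lambda_N$ is $b_N(\lambda_k)$. Theorem 3.1 and continuity of $b_N^{-1}$ give the almost sure statement.

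From now on assume (M), with $N$ either fixed as in (I) or tending to infinity. Write $\hat H=\hat H_m^{(N)}$ and $\mu=b_N(\lambda_k)$, and drop the index $k$ on $\lambda,\kappa,\theta,\phi,\psi,\xi,\chi$. By Theorem 3.1, $\hat\lambda_k-\mu\to0$ almost surely. Moreover, there is a constant $\delta>0$ such that, almost surely for large $m$, no other eigenvalue of $\hat H$ lies within $2\delta$ of $\mu$.

*Step 2: an approximate eigenfunction.* Following (A5), define $e=(e_i)_{0\le i<m}$ by
$$
e_i=\cos\{\theta(1-i/m)\}\,\phi+\sin\{\theta(1-i/m)\}\,\chi .
$$
Each $e_i$ has norm one in $L^2(Q)$. Since $\theta\le\kappa/\lambda$, the second summand has $L^s$ norm at most $\|\xi-\lambda\phi\|_s/\lambda$. As $\psi=P^*\phi/\sqrt\lambda\in L^s$, this is bounded in $N$. It tends to zero as $N\to\infty$, by reverse martingale convergence in $L^s$. Therefore
$$
\sup_{m,i}\|e_i\|_s<\infty,\qquad\text{and}\qquad\max_i\|e_i-\phi\|_s\to0\ \text{ if }N\to\infty. \tag{A6}
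$$

Equip $L^2(Q)^m$ with the inner product $m^{-1}\sum_i\langle u_i,u_i'\rangle$, and define
$$
(\mathcal Tu)_i=\frac1m\Big(\sum_{j>i}Au_j+\sum_{j<i}A^*u_j\Big).
$$
This operator is self-adjoint, with norm at most $\|a_N\|\le\|r\|$. The eigenfunction (A5) with $\omega=\theta$ is Lipschitz in $t$, with constant at most $\pi/2$. Comparing integrals with Riemann sums gives $\|(\mathcal T-\mu)e\|=O(1/m)$, uniformly in $N$.

Choose $\eta\in(1/s,1/4)$, and put
$$
B=m^\eta,\qquad u_i=e_i\mathbf 1\{|e_i|\le B\},\qquad d=(\mathcal T-\mu)u .
$$
By (A6), $\|u-e\|^2=O(B^{2-s})=o(m^{-1/2})$. Self-adjointness gives
$$
\langle u,d\rangle=\langle2u-e,(\mathcal T-\mu)e\rangle+\langle u-e,(\mathcal T-\mu)(u-e)\rangle .
$$
Hence
$$
\|u\|\to1,\qquad\|d\|=o(m^{-1/4}),\qquad\langle u,d\rangle=o(m^{-1/2}). \tag{A7}
$$

*Step 3: the residual.* Define $y\in\mathbb R^m$ by $y_i=m^{-1/2}u_i(W_i)$. By Proposition C.1(a) and (A6),
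$$
S:=|y|^2-\|u\|^2=O_P(m^{-1/2}).
$$
Let $a_{ij}(w,w')$ equal $a_N(w,w')$ for $i<j$ and $a_N(w',w)$ for $i>j$. Let $g_{ij}$ be the kernel $a_{ij}(w,w')u_j(w')$ minus its integral over $w'$. Then $\|g_{ij}\|\le B\|r\|$, and
$$
(\hat Hy-\mu y)_i=m^{-1/2}d_i(W_i)+m^{-3/2}\sum_{j\ne i}g_{ij}(W_i,W_j).
$$
By Proposition C.1(b) and (A7),
$$
|\hat Hy-\mu y|=O_P\big(\|d\|+Bm^{-1/2}\log m\big)=o_P(m^{-1/4}). \tag{A8}
$$

*Step 4: the Rayleigh quotient.* We have
$$
y^{\mathsf T}\hat Hy=m^{-2}\sum_{i\ne j}u_i(W_i)\,a_{ij}(W_i,W_j)\,u_j(W_j).
$$
Center each kernel $u_i(w)a_{ij}(w,w')u_j(w')$ in both arguments. The centered kernels have norm at most $B^2\|r\|$. By Proposition C.1(c), they contribute $O_P(B^2m^{-1}\log m)=o_P(m^{-1/2})$. The remaining terms give
$$
y^{\mathsf T}\hat Hy=\frac2m\sum_iu_i(W_i)(\mathcal Tu)_i(W_i)-\langle u,\mathcal Tu\rangle+o_P(m^{-1/2}).
$$

Substitute $\mathcal Tu=\mu u+d$. The average $m^{-1}\sum_iu_i(W_i)d_i(W_i)$ has mean $\langle u,d\rangle=o(m^{-1/2})$. By Proposition C.1(a), its variance is $O(B^2\|d\|^2/m)=o(1/m)$. Hence
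$$
y^{\mathsf T}\hat Hy=\mu\,(|y|^2+S)+o_P(m^{-1/2}).
$$
Divide by $|y|^2=1+o_P(1)$. Proposition C.2, together with Step 1 and (A8), now yields
$$
\hat\lambda_k=\mu+\mu S+o_P(m^{-1/2}). \tag{A9}
$$

*Step 5: conclusion.* For fixed $N$, (A9) and $b_N'(\lambda_k)>0$ give the rate in (I).

If $N\to\infty$, then $\mu\to\lambda_k$, and (A6) gives $\max_i\|u_i^2-\phi^2\|\to0$. By Proposition C.1(a),
$$
S=\frac1m\sum_i\{\phi(X_i)^2-1\}+o_P(m^{-1/2}).
$$
This proves (3.6). For a reversible Harris ergodic chain with a spectral gap, averages of an $L^2(\Pi)$ function obey the central limit theorem from every initial law (Roberts and Rosenthal, 1997). Apply this to $\phi^2$, and then use (3.5) and the mean value theorem to pass to $\tilde\lambda_k$.

Finally, Steps 2–4 also apply to $k=0$, with $e_i=u_i=1$ and $\mu=1$. Then $S=0$, and (A9) gives $\hat\lambda_0=1+o_P(m^{-1/2})$, as used in Section 3.4. □

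### Proof of Theorem 3.4

Let $r_n$ be the sum of the terms with $k\le n$ in the singular value expansion of $r$. Let $R_{m,n}$ have entries $r_n(X_j,Z_1^{(i)})/m$, including those on the diagonal. Then
$$
R_{m,n}=\Psi\operatorname{diag}(\sqrt{\lambda_k})\,\Phi^{\mathsf T},\qquad\Psi_{ik}=m^{-1/2}\psi_k(Z_1^{(i)}),\quad\Phi_{jk}=m^{-1/2}\phi_k(X_j).
$$
Both $\Psi^{\mathsf T}\Psi$ and $\Phi^{\mathsf T}\Phi$ tend almost surely to the identity. Thus $s_k(R_{m,n})\to\sqrt{\lambda_k}$ for $k\le n$, and the other singular values vanish.

The variables $Y_i=|r_n(X_i,Z_1^{(i)})|$ are stationary, ergodic and integrable. So, almost surely,
$$
m^{-2}\sum_{i<m}Y_i^2\le m^{-2}\max_{i<m}Y_i\sum_{i<m}Y_i\to0,
$$
and the diagonal is negligible. Applying Lemma A.1 to the upper and lower triangles separately gives
$$
\|R_m-R_{m,n}\|_{\rm HS}^2\to\|r-r_n\|^2=\sum_{k>n}\lambda_k\quad\text{almost surely.}
$$

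The $\ell_2$ distance between the ordered singular values of two matrices is at most their Hilbert–Schmidt distance. This is Mirsky's inequality, which follows from (2.1) applied to symmetric dilations. Letting $n\to\infty$, we obtain $\sum_k\{s_k(R_m)-\sqrt{\lambda_k}\}^2\to0$ almost surely. Cauchy–Schwarz turns this into the stated $\ell_1$ convergence of the squares. □

## C. Inequalities used in this Appendix

**Proposition C.1.** *Let $K$ be Hilbert–Schmidt, let $m\ge2$, and put $c_0=2/(1-\lambda_1)$. All indices range over $\{0,\dots,m-1\}$.*

*(a) If the $u_i\in L^2(Q)$ have mean zero, then*
$$
\mathrm E\Big\{\sum_iu_i(W_i)\Big\}^2\le c_0\sum_i\|u_i\|^2 .
$$

*(b) If $\|g_{ij}\|\le G$ and each $g_{ij}$ integrates to zero in its second argument, then*
$$
\mathrm E\Big[\sum_i\Big\{\sum_{j\ne i}g_{ij}(W_i,W_j)\Big\}^2\Big]^{1/2}\le\sqrt{c_0}\,\|h\|\,G\,m\lceil\log_2m\rceil .
$$

*(c) If in addition each $g_{ij}$ integrates to zero in its first argument, then*
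$$
\mathrm E\Big|\sum_{i\ne j}g_{ij}(W_i,W_j)\Big|\le c_0\|h\|\,G\,m\lceil\log_2m\rceil .
$$

*Proof.* Conditioning on the chain $(X_j)$ shows that
$$
|\mathrm E\,u_i(W_i)u_j(W_j)|\le\lambda_1^{|i-j|}\|u_i\|\,\|u_j\|.
$$
Summing over $i$ and $j$ proves (a).

For (b) and (c), bisect the index set repeatedly. This partitions the pairs $i\ne j$ into rectangles $I\times J$, where $I$ and $J$ are the two halves of an interval, in either order. There are $\lceil\log_2m\rceil$ levels, and $\sum\sqrt{|I||J|}\le m$ on each level.

By the Markov property, the joint law of $(W_i)_{i\in I}$ and $(W_j)_{j\in J}$ has a density with respect to the product of its two marginals. This density is $h$, evaluated at the two adjacent end states. Let $\tilde{\mathrm E}$ denote expectation under the product law. For any function $Y$ of the two blocks, Cauchy–Schwarz gives
$$
\mathrm E|Y|\le\|h\|\,(\tilde{\mathrm E}Y^2)^{1/2}. \tag{A10}
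$$
Under the product law, applying (a) conditionally on the block $I$ yields
$$
\tilde{\mathrm E}\sum_{i\in I}\Big\{\sum_{j\in J}g_{ij}(W_i,W_j)\Big\}^2\le c_0|I||J|G^2 .
$$
In case (c), applying (a) to each block in turn yields
$$
\tilde{\mathrm E}\Big\{\sum_{i\in I}\sum_{j\in J}g_{ij}(W_i,W_j)\Big\}^2\le c_0^2|I||J|G^2 .
$$
Use (A10) on each rectangle and sum by the triangle inequality. ∎

**Proposition C.2 (Kato–Temple inequality; Kato, 1949).** *Let $M$ be a symmetric matrix, $y$ a unit vector, and $\rho=y^{\mathsf T}My$. If $\nu$ is the only eigenvalue of $M$ in $(\rho-\delta,\rho+\delta)$, then for every real $\mu$,*
$$
|\nu-\rho|\le|My-\mu y|^2/\delta .
$$

*Proof.* Suppose $\nu\le\rho$; the other case is symmetric. No eigenvalue lies in $(\nu,\rho+\delta)$, so
$$
0\le y^{\mathsf T}(M-\nu)(M-\rho-\delta)y=|My-\rho y|^2-\delta(\rho-\nu).
$$
Finally, $|My-\mu y|$ is smallest at $\mu=\rho$. ∎
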